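# An Exact Autocorrelation Test under Frequent Mean Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shift-immune portmanteau (SIP) statistic of Liu, Hao, Niu, Xiao and Ding (2025) tests for autocorrelation when the mean is an unknown step function. Its $\chi^2_m$ limit was proved for a fixed number of lags $m$, finite fourth moments, jumps of size $o(\sqrt n)$, and segments of length at least $2m+4$. We construct a randomized statistic whose null distribution is exactly $\chi^2_m$ in finite samples, for every $m$, whenever the segments have length at least $m+2$. No condition is placed on moments or jump sizes. Under the original conditions it is asymptotically equivalent to the SIP statistic for bounded jumps, and it can be much more powerful for large jumps. For continuous data, a nonrandomized version has a uniform $\chi^2_m$ approximation over the whole range $m=o(n)$. We also prove a power bound for all asymptotically similar tests. The new test attains it when the shifts are sparse, and the bound shows that the length $m+2$ cannot be reduced.

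## 1 Introduction

The portmanteau test of Box and Pierce (1970) assumes a constant mean. When the mean shifts often, the sample autocorrelations reflect the shifts as well as the noise, and the test loses its level. Differencing is the usual remedy in estimation; see Tecuapetla-Gómez and Munk (2017), Gallagher et al. (2022) and Hao et al. (2023). For testing, Liu et al. (2025) identified the Toeplitz quadratic forms whose expectations are unaffected by the shifts, and combined them into the SIP statistic. Their Theorem 3 gives a $\chi^2_m$ limit under the four conditions listed in the abstract. For segments of length only $m+2$, it gives a conservative test. We know of no later sharpening of that theorem.

This paper asks whether the limit can be replaced by an identity, and whether doing so costs power. The classical routes to exact tests do not apply. The sign and rank tests of Dufour (1981) need symmetry about a known center. Permutation tests, such as that of Romano and Tirlea (2022), are exact under exchangeability, which the unknown change points destroy.

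We take two steps instead. First, the SIP statistic can be written in terms of products of two differences, at least one of which is symmetric under the null hypothesis. These products remain centered after a bounded odd function is applied to each factor. Second, bounded centered vectors can be used to move a normal vector toward their standardized sum without changing its distribution.

The second step draws on existing ideas. Tilting a density linearly so that it forms a martingale is the mechanism of stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Replicating a Gaussian probability by a martingale underlies the central limit theorem of Shafer and Vovk (2001). The closest statistical result we know is that of Martinez-Taboada and Ramdas (2026), who obtain confidence intervals for a bounded scalar mean with finite-sample coverage and asymptotically Gaussian width. Here we need a vector statistic whose entire distribution is exact.

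Section 2 develops the two steps, and Section 3 constructs and studies the test. There are four main results. Theorem 1 gives the exact $\chi^2_m$ law, even if the whole distribution changes at each change point. Theorem 2 gives a nonrandomized approximation for all $m=o(n)$, again without conditions on moments or jumps. Theorem 3 shows that exactness costs no local power relative to the SIP test. Theorem 4 bounds the power of every asymptotically similar test, quadratic or not.

## 2 Removal of the mean shifts in finite samples

### 2.1 Model description

Let $X_i=\theta_i+\varepsilon_i$ for $1\le i\le n$. Let $\Theta_L$ be the set of mean vectors whose constant segments all have length at least $L$. With indices taken modulo $n$, put
$$D_i=X_{i+1}-X_i,\qquad \delta_i=\theta_{i+1}-\theta_i,\qquad T_h=\sum_{i=1}^n(X_i-X_{i+h})^2,\qquad w=\frac1{n\sigma^2}\sum_{i=1}^n\delta_i^2,$$
where $\sigma^2$ is the noise variance under the null hypothesis. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\phi,\Phi$ for the standard normal density and distribution function.

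Let $\Delta$ be the $m\times(m+2)$ matrix given by $(\Delta x)_h=x_h-2x_{h+1}+x_{h+2}$. On a longer vector, it acts on the first $m+2$ coordinates. Let $M$ be the $m\times m$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it, and set
$$\Sigma(w)=\Delta\Delta^\top+2wM .$$
The SIP statistic does not depend on the basis chosen for its quadratic forms. In the basis given by the rows of $\Delta$, it is
$$Q_{\rm SIP}=\tilde S^\top\{n\hat\gamma_0^2\,\Sigma(\hat w)\}^{-1}\tilde S,\qquad \tilde S_h=-\tfrac12(T_h-2T_{h+1}+T_{h+2})=-\sum_{i=1}^nD_iD_{i+h+1}.\tag{1}$$
Here $\hat\gamma_0$ and $\hat\gamma_0\hat w/2$ are the intercept and slope of a line fitted to the points $(h,T_h/(2n))$, $1\le h\le m+2$. The line either passes through the last two points or is fitted by least squares.

Our null hypothesis is the following.

**Condition 1.** The variables $X_1,\dots,X_n$ are independent. There are integers $0=\tau_0<\tau_1<\dots<\tau_{J+1}=n$, with $\tau_{j+1}-\tau_j\ge m+2$, such that the $X_i$ with $\tau_j<i\le\tau_{j+1}$ have a common distribution.

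We call $\tau_1,\dots,\tau_J$ the change points. Condition 1 covers every $\theta\in\Theta_{m+2}$ with every IID noise, including discrete noise and noise without a mean.

### 2.2 Odd functions of differences

Fix an odd Borel function $\psi$ with $|\psi|\le c$, called the score, and a block length $b$ with $m+3\le b\le n$. Let $N=\lfloor n/b\rfloor$ and $I_k=\{(k-1)b+1,\dots,kb-m-2\}$. Define $U_1,\dots,U_N\in\mathbb R^m$ by
$$U_{kh}=-\sum_{i\in I_k}\psi(D_i)\psi(D_{i+h+1}),\qquad 1\le h\le m.\tag{2}$$
For all data, $|U_k|\le B:=\sqrt m\,bc^2$.

**Proposition 1.** *Under Condition 1, each summand in (2) has mean zero, and $U_1,\dots,U_N$ are independent.*

The counterpart of (1) is
$$Q^\circ=S^\top V^{-1}S,\qquad S=\sum_{k=1}^NU_k,\qquad V=\sum_{k=1}^NU_kU_k^\top .$$
If $V$ is singular, we use the Moore–Penrose inverse in $Q^\circ$ and set $\|V^{-1}\|=\infty$.

### 2.3 Maps that preserve the normal law

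Fix $R\ge4$. For $t\in\mathbb R^m$ with $|t|\le1/(2R)$, define $\Psi_t:\mathbb R^m\to\mathbb R^m$ as follows. The map $\Psi_0$ is the identity. For $t\ne0$, write $x=su+y$ with $u=t/|t|$ and $y\perp u$. Put $r=(R^2-|y|^2)_+^{1/2}$ and
$$F(v)=\Phi(v)-|t|\{\phi(v)-\phi(r)\}_+,\qquad \Psi_t(x)=F^{-1}(\Phi(s))\,u+y.\tag{3}$$
The function $F$ is a distribution function with positive density $\phi(v)(1+|t|v1\{|v|<r\})$, so its inverse exists.

**Proposition 2.** *Let $t_1,\dots,t_N$ be martingale differences with $|t_k|\le1/(2R)$, and let $G_0\sim\mathcal N(0,I_m)$ be independent of them. Then $\Psi_{t_1}\circ\dots\circ\Psi_{t_N}(G_0)\sim\mathcal N(0,I_m)$.*

Each map is nearly affine near the origin.

**Proposition 3.** *There is an absolute constant $C$ such that, for $|t|\le1/(2R)$ and $|x|\le R/2$,*
$$|\Psi_t(x)-t-(I-tt^\top)^{1/2}x|\le C\big(R^2|t|^3+|t|e^{-R^2/3}\big).$$

## 3 Exact Shift-Immune Portmanteau Test

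### 3.1 Construction of the test statistic

Fix $K\ge3$ and put
$$\eta=K^{-2},\qquad R=10K^2,\qquad \beta=(mK^6)^{-1},\qquad \lambda=(B/\beta)^2 .$$
Draw $G_0\sim\mathcal N(0,I_m)$ and Bernoulli$(2\eta)$ variables $\pi_1,\dots,\pi_N$, independently of each other and of the data. The blocks with $\pi_k=1$ are used to standardize the others:
$$\hat V=\lambda I+\frac1{2\eta}\sum_{k=1}^N\pi_kU_kU_k^\top,\qquad \xi_k=(1-\pi_k)\hat V^{-1/2}U_k,\qquad \Xi_k=\sum_{j\le k}\xi_j .$$
Note that $|\xi_k|\le\beta$.

Let $\kappa$ be the first $k$ for which either $|\Xi_k|>K$ or $I-\sum_{j\le k}\xi_j\xi_j^\top$ has an eigenvalue below $\eta$. If there is no such $k$, let $\kappa=N$. Starting from $A_0=I$, define
$$t_k=A_{k-1}^{-1}\xi_k,\qquad A_k=A_{k-1}(I-t_kt_k^\top)^{1/2},\qquad 1\le k\le\kappa,$$
and set $t_k=0$ for $k>\kappa$. Induction shows that, for $k\le\kappa$,
$$A_kA_k^\top=I-\sum_{j\le k}\xi_j\xi_j^\top,\qquad \|A_{k-1}^{-1}\|\le K,\qquad |t_k|\le K\beta\le\frac1{2R}.\tag{4}$$
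The recursion is therefore well defined. The test statistic is
$$Q^*=|G|^2,\qquad G=\Psi_{t_1}\circ\dots\circ\Psi_{t_N}(G_0).$$

**Theorem 1.** *Under Condition 1, $Q^*$ has exactly the $\chi^2_m$ distribution. This holds for all $m\ge1$, all $n\ge b\ge m+3$, every bounded odd score $\psi$, and every $K\ge3$.*

An exact law is useful only if the statistic follows the data rather than the auxiliary variables. The next proposition shows that it does. From now on, $K=\sqrt m\log n$. Write $Z_k=(V+\lambda I)^{-1/2}\sum_{j\le k}U_j$.

**Proposition 4.** *Consider any sequence of distributions of the data, with $n\to\infty$.*

*(i) If $\max_k|Z_k|=O_P(\sqrt m)$ and $m\lambda\|V^{-1}\|\xrightarrow{P}0$, then $\sqrt{Q^*}-\sqrt{Q^\circ}\xrightarrow{P}0$.*

*(ii) If $m$ is fixed and $|Z_N|\xrightarrow{P}\infty$, then $Q^*\xrightarrow{P}\infty$ and $Q^\circ\xrightarrow{P}\infty$.*

### 3.2 Choice of score

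We study two choices. The *clipped score* is
$$\psi(x)=\max\{-c,\min(x,c)\},\qquad c\to\infty,\quad c=O(n^{1/10}),\quad b=\lceil n^{1/4}\rceil .$$
For this score the role of $w$ is played by
$$w_c=\frac1{n\sigma^2}\sum_{i=1}^n\min(\delta_i^2,c^2)\le w .$$
In particular, $w_c\to0$ whenever $Jc^2=o(n)$, regardless of the jump sizes.

The *sign score* is $\psi(x)=\operatorname{sign}(x)$, with $c=1$ and $b=8(m+2)$. For large $m$ the matrix $V$ cannot be inverted. In the manner of Chen and Qin (2010), we then use
$$Q^\dagger=m+\sqrt{2m}\;\frac{\sum_{j<k}U_j^\top U_k}{\{\sum_{j<k}(U_j^\top U_k)^2\}^{1/2}},$$
with $0/0=0$. The nonrandomized sign statistic $Q^{\rm s}$ equals $Q^\circ$ if $m\le n^{1/5}$ and $Q^\dagger$ otherwise.

### 3.3 What can be detected?

Like the SIP test, these tests respond to second differences of the autocorrelations $\rho=(\rho_1,\rho_2,\dots)$.

**Proposition 5.** *Let $\theta\in\Theta_{m+2}$, and let the noise be centered and strictly stationary, with finite positive variance.*

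*(i) Use the clipped score, with $m$ fixed and $w_c=O(1)$. Suppose the noise has a fixed ergodic law with $\sum_h|\rho_h|<\infty$ and $\Delta\rho\ne0$. Then $Q^*$ and $Q^\circ$ tend to infinity in probability.*

*(ii) Use the sign score. Suppose the noise is Gaussian and $q$-dependent for a fixed $q$, with a law that may depend on $n$. Put $r_n=\max_{h\le m}|(\Delta\rho)_h|$. If $m$ is fixed and $\sqrt n\,r_n\to\infty$, then $Q^*$ and $Q^\circ$ tend to infinity in probability. If $m=o(n)$ and $\liminf r_n>0$, then $(Q^{\rm s}-m)/\sqrt m\xrightarrow{P}\infty$.*

Part (ii) places no restriction on the jump sizes.

### 3.4 Asymptotic theory

We begin with the null distribution of the nonrandomized statistic.

**Theorem 2.** *Use the sign score. There is an absolute constant $C$ such that, for all $n\ge16(m+2)$ and all continuously distributed $X_1,\dots,X_n$ satisfying Condition 1,*
$$\sup_x|P(Q^{\rm s}\le x)-P(\chi^2_m\le x)|\le C\{n^{-1/30}+(m/n)^{1/5}\}.$$
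*More precisely, the corresponding error is at most $Cm^{3/2}n^{-1/3}$ for $Q^\circ$, and at most $C(1/m+m/n)^{1/5}$ for $Q^\dagger$. If $m\log n=o(n^{1/12})$, then also $\sqrt{Q^*}-\sqrt{Q^\circ}\xrightarrow{P}0$.*

To compare power with the SIP test, we use local alternatives.

**Condition 2.** The integers $m$ and $p\ge m+2$ and the vector $a\in\mathbb R^p$ are fixed, $\theta\in\Theta_{m+2}$, and
$$\varepsilon_i=z_i+n^{-1/2}\sum_{j=1}^pa_jz_{i-j}.\tag{5}$$
The $z_i$, $i\in\mathbb Z$, are IID with a fixed law of mean zero and variance $\sigma^2\in(0,\infty)$.

The case $a=0$ is the null hypothesis. Put $\nu(w)=(\Delta a)^\top\Sigma(w)^{-1}\Delta a$, which is nonincreasing in $w$. We write $Q\approx\chi^2_m(\nu_n)$ if the Kolmogorov distance between the law of $Q$ and the chi-squared law with noncentrality $\nu_n$ tends to zero.

**Theorem 3.** *Assume Condition 2 and use the clipped score.*

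*(i) If $w_c=O(1)$, then $Q^*-Q^\circ\xrightarrow{P}0$ and $Q^*\approx\chi^2_m(\nu_n)$, where $\nu(2w_c)\le\nu_n\le\nu(0)$. If $\theta\in\Theta_{2m+4}$, one can take $\nu_n=\nu(w_c)$.*

*(ii) If $\theta\in\Theta_{2m+4}$, $\mathrm Ez_1^4<\infty$ and $\max_i\delta_i^2=o(n)$, then $Q_{\rm SIP}\approx\chi^2_m(\nu(w))$.*

*(iii) If $\theta\in\Theta_{2m+4}$, $w=O(1)$ and $\sum_i(|\delta_i|-c)_+^2=o(n)$, then $Q^*-Q_{\rm SIP}\xrightarrow{P}0$. The last two conditions hold for bounded jumps.*

The conditions in (ii) are those of Liu et al. (2025). Under them, the SIP test has no local power when $w\to\infty$. When $w$ is bounded, the exact test is asymptotically at least as powerful, because $w_c\le w$.

The gain can be large. Suppose the mean alternates between $0$ and $n^{1/3}$ on about $\sqrt n$ segments of equal length. Then $w\to\infty$ and $w_c\to0$. The local power of the SIP test tends to its level, while the exact test has the same limiting power as if there were no shifts.

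### 3.5 Can any test do better?

For $2\le L\le p$, let $\mathcal P_L$ be the orthogonal projection of $\mathbb R^p$ whose kernel is
$$\{a: a_h-2a_{h+1}+a_{h+2}=0\text{ for }1\le h\le L-2\}.$$
Thus $\mathcal P_2=0$ and $\nu(0)=|\mathcal P_{m+2}a|^2$.

**Theorem 4.** *Let $\varphi_n$ be tests, possibly randomized. Suppose $\mathrm E\varphi_n\to\alpha\in(0,1)$ along every sequence of models with $\theta\in\Theta_L$, $\max_i|\theta_i|\le1$, and IID $\mathcal N(0,\sigma_n^2)$ noise with $\sigma_n\to1$. Let $\Pi_n(a)$ be the power when $\theta=0$ and the noise is (5) with standard normal $z_i$.*

*(i) If $\mathcal P_La=0$, then $\Pi_n(a)\to\alpha$.*

*(ii) Let $L=m+2$, $\mathcal P_La=0$ and $r>0$. If $u$ is uniform on the sphere of radius $r$ in the range of $\mathcal P_L$, then*
$$\limsup_n\mathrm E_u\,\Pi_n(a+u)\le P\{\chi^2_m(r^2)>\chi^2_{m,1-\alpha}\}.$$

By Theorems 1 and 3, the exact test attains this bound at every point of the sphere. It keeps the same limiting power for all means with $w_c\to0$. We make no optimality claim when $w_c$ stays away from zero.

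Liu et al. (2025, Section 3.3) noted that their quadratic forms cannot detect autocovariances that are affine in the lag. Part (i) shows that, locally, every asymptotically similar test has this limitation.

Part (i) also shows that the segment length in Theorem 1 is sharp. Let $a$ be the $(m+2)$th unit vector. Then $\nu(0)>0$, but $\mathcal P_{m+1}a=0$. Hence no statistic with a $\chi^2_m$ limit throughout $\Theta_{m+1}$ can match the local power of the SIP test, even at a constant mean.

### 3.6 Test procedures

Each test rejects when its statistic exceeds $\chi^2_{m,1-\alpha}$. The test based on $Q^*$ has size exactly $\alpha$ for every permitted choice of the tuning constants. We chose those constants to keep the proofs short, and with them the randomization becomes negligible only in very long series. The statistics $Q^\circ$ and $Q^{\rm s}$ involve neither $K$ nor randomization, so they are the natural candidates at moderate sample sizes. Their finite-sample performance is not studied here.

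## Appendix

Appendix A proves the results of Section 2, and Appendix B those of Section 3. The value of $C$ may change from line to line.

### Appendix A

**Proof of Proposition 1:** The variables $D_i$ and $D_{i+h+1}$ involve disjoint observations, so they are independent. Since $h+1<m+2$, at least one of $i$ and $i+h+1$ is not a change point. The corresponding difference is symmetric, and its image under $\psi$ has mean zero. Finally, $U_k$ involves only $X_{(k-1)b+1},\dots,X_{kb}$. $\Box$

**Proof of Proposition 2:** Let $\phi_m$ be the $\mathcal N(0,I_m)$ density. If $x$ in (3) is standard normal, then given $y$, the variable $F^{-1}(\Phi(s))$ has distribution function $F$. Hence, for fixed $t$, the density of $\Psi_t(G_0)$ is
$$\phi_m(x)\,(1+t^\top x\,1\{|x|<R\}).$$
For a bounded Borel function $f$, let $f_0=f$ and $f_k=f\circ\Psi_{t_1}\circ\dots\circ\Psi_{t_k}$. Then
$$\int f_k\phi_m=\int f_{k-1}\phi_m+t_k^\top\int_{|x|<R}xf_{k-1}(x)\phi_m(x)\,dx .$$
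The last integral is a bounded function of $t_1,\dots,t_{k-1}$, so the last term has mean zero. Therefore $\mathrm Ef_N(G_0)=\mathrm E\int f_N\phi_m=\int f\phi_m$. $\Box$

**Proof of Proposition 3:** Assume $t\ne0$ and write $\Psi_t(x)=x+du$. Since $F\le\Phi$, we have $d\ge0$. For $v\ge0$, put
$$g(v)=\frac{\Phi(s+v)-\Phi(s)}{\phi(s+v)}=\int_0^v e^{(s+v)z-z^2/2}\,dz .$$
As $|s|\le R/2$, we have $g(2|t|)\ge2|t|e^{-1/2}>|t|$. This gives $F(s+2|t|)>\Phi(s)$, and so $d\le2|t|$.

It follows that $|\Psi_t(x)|\le9R/16$, and
$$\zeta:=\phi(r)/\phi(s+d)=\exp\{-(R^2-|\Psi_t(x)|^2)/2\}\le e^{-R^2/3}.$$
The equation $F(s+d)=\Phi(s)$ now reads $g(d)=|t|(1-\zeta)$. The integrand of $g(d)$ is $1+sz+O(R^2|t|^2)$, so
$$d+sd^2/2=|t|+O(R^2|t|^3+|t|\zeta).$$
In particular $d=|t|+O(R|t|^2+|t|\zeta)$. Substituting this into $sd^2$ yields
$$d=|t|-s|t|^2/2+O(R^2|t|^3+|t|\zeta).$$
Since $(I-tt^\top)^{1/2}x=x-s|t|^2u/2+O(R|t|^4)$, the result follows. $\Box$

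### Appendix B

**Proof of Theorem 1:** Let $\mathcal F_k$ be generated by all the pairs $(\pi_j,\pi_jU_j)$, $1\le j\le N$, together with $U_1,\dots,U_k$. By Proposition 1, $\mathrm E\{(1-\pi_k)U_k\mid\mathcal F_{k-1}\}=0$. The matrix $1\{k\le\kappa\}A_{k-1}^{-1}\hat V^{-1/2}$ is bounded and $\mathcal F_{k-1}$-measurable. Thus the $t_k$ are martingale differences. They are independent of $G_0$ and satisfy the bound in (4), so Proposition 2 gives $G\sim\mathcal N(0,I_m)$. $\Box$

The proof of Proposition 4 rests on a deterministic lemma.

**Lemma 1.** *There is a nonrandom sequence $\epsilon_n\to0$ such that, for all large $n$, all data, and all values of the $\pi_k$,*
$$|G-\Xi_\kappa-A_\kappa G_0|\le\epsilon_n\quad\text{whenever }|G_0|\le K .$$

**Proof of Lemma 1:** By (4), $\|A_k\|\le1$ and $A_kA_k^\top\succeq(1-K^{-10})\eta I$ for $k\le\kappa$. Hence $\|A_k^{-1}\|\le1.1K$. Also,
$$\prod_{k\le\kappa}(1-|t_k|^2)=\det(A_\kappa A_\kappa^\top)\ge(\eta/2)^m,$$
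so $\sum_k|t_k|^2\le m\log(2K^2)$. The bounds of Proposition 3, summed over $t_1,\dots,t_\kappa$, therefore total at most
$$\epsilon_n:=C\{R^2K\beta\,m\log(2K^2)+ne^{-R^2/3}\}=C\{100K^{-1}\log(2K^2)+ne^{-R^2/3}\}\to0 .$$
Take $n$ large enough that $\epsilon_n\le1$.

Let $x_\kappa=G_0$, $x_{k-1}=\Psi_{t_k}(x_k)$ and $y_k=\Xi_k+A_kx_k$. Then $y_0=G$, and
$$y_{k-1}-y_k=A_{k-1}\{\Psi_{t_k}(x_k)-t_k-(I-t_kt_k^\top)^{1/2}x_k\}.\tag{6}$$
For $k\le\kappa$ we have $|\Xi_k|\le K+\beta$, and so $|y_\kappa|\le2K+\beta$. If $|y_k-y_\kappa|\le1$, then
$$|x_k|\le1.1K(3K+2\beta+1)\le R/2,$$
and Proposition 3 applies to (6). Backward induction from $k=\kappa$ gives $|y_k-y_\kappa|\le\epsilon_n$ for all $k\le\kappa$. Take $k=0$. $\Box$

**Proof of Proposition 4:** Condition on the data. Put $V_\lambda=V+\lambda I$, $\zeta_k=V_\lambda^{-1/2}U_k$ and $\Omega=\hat V^{-1/2}V_\lambda^{1/2}$. Then $|\zeta_k|\le\beta$, $\sum_k|\zeta_k|^2\le m$, and
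$$V_\lambda^{-1/2}\hat VV_\lambda^{-1/2}-I=\sum_k\Big(\frac{\pi_k}{2\eta}-1\Big)\zeta_k\zeta_k^\top .$$
The expected squared Frobenius norm of this matrix is at most $m\beta^2/(2\eta)$. Its norm is therefore at most $\eta/2$, except with probability at most $2m\beta^2/\eta^3\to0$. We work outside that exceptional event. Then the eigenvalues of $\Omega\Omega^\top$ lie in $[1-\eta,1+\eta]$, and $\hat V\succeq V_\lambda/2$.

The definition of $\hat V$ gives
$$I-\sum_{k\le N}\xi_k\xi_k^\top=(I-\Omega\Omega^\top)+2\eta I+(1-2\eta)\lambda\hat V^{-1}.\tag{7}$$
The eigenvalues of (7) lie between $\eta$ and $3\eta+2\lambda\|V^{-1}\|$. In particular, the eigenvalue rule never stops the recursion. Moreover,
$$\Xi_k=\Omega\Big\{(1-2\eta)Z_k-\sum_{j\le k}(\pi_j-2\eta)\zeta_j\Big\}.$$
By Doob's inequality, the maximum over $k$ of the squared norm of the last sum has expectation at most $8\eta m\to0$. Hence, uniformly in $k$,
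$$|\Xi_k|=\{1+O(\eta)\}|Z_k|+o_P(1).\tag{8}$$
Also $|G_0|=O_P(\sqrt m)=o_P(K)$, so Lemma 1 applies with probability tending to one.

In case (i), (8) shows that $\kappa=N$ with probability tending to one. By (7),
$$|A_NG_0|^2\le(3\eta+2\lambda\|V^{-1}\|)|G_0|^2=o_P(1).$$
Thus $|G|=|Z_N|+o_P(1)$. The claim follows from $|Z_N|^2\le Q^\circ\le(1+\lambda\|V^{-1}\|)|Z_N|^2$.

In case (ii), either $\kappa=N$ or $|\Xi_\kappa|>K$. Thus $|G|\ge\min(K,|Z_N|/2)-O_P(1)$. Finally, $Q^\circ\ge|Z_N|^2$ because $S$ lies in the range of $V$. $\Box$

The next lemma supplies the uniformity in Theorem 2.

**Lemma 2.** *Under the assumptions of Theorem 2, for every $y\in\mathbb R^m$,*
$$\mathrm E(y^\top U_k)^2\ge b|y|^2/36,\qquad \mathrm E(y^\top U_k)^4\le Cb^2|y|^4,$$
*where $C$ is absolute.*

**Proof of Lemma 2:** Put $Y_i=\operatorname{sign}(D_i)$. Call $i\in I_k$ *clean for $h$* if neither $i$ nor $i+h+1$ is a change point. The set $I_k$ consists of $7(m+2)$ consecutive integers, so at least $7(m+2)-14\ge b/4$ of them are clean for $h$.

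Let $\chi_i$ be the component of order two in the Hoeffding decomposition of $Y_i$. If $X_i$ and $X_{i+1}$ have the same continuous distribution function $F_0$, then
$$\chi_i=Y_i-2F_0(X_{i+1})+2F_0(X_i),\qquad \mathrm E\chi_i^2=1-\tfrac23=\tfrac13 .$$
The component of order four of $y^\top U_k$ is $-\sum_{h}\sum_{i\in I_k}y_h\chi_i\chi_{i+h+1}$. Its terms involve distinct sets of four observations, so they are orthogonal. Keeping only the clean terms gives the lower bound $(b/4)|y|^2/9$.

For the upper bound, write $y^\top U_k=-\sum_{i,j}\alpha_{ij}Y_iY_j$, where $\alpha_{i,i+h+1}=y_h$ for $i\in I_k$ and all other entries are zero. Each row and column has norm at most $|y|$, and $\sum_{i,j}\alpha_{ij}^2\le b|y|^2$. Put $\mu_i=\mathrm EY_i$ and $\bar Y_i=Y_i-\mu_i$. At most eight of the $\mu_i$ in the block are nonzero, and $\alpha_{ij}\mu_i\mu_j=0$ for all $i,j$.

For martingale differences, the Burkholder and Minkowski inequalities give
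$$\Big\|\sum_jd_j\Big\|_{L^4}^2\le C\sum_j\|d_j\|_{L^4}^2.\tag{9}$$
Applying (9) separately to odd and even indices shows that $\|\sum_ix_i\bar Y_i\|_{L^4}\le C|x|$. The terms of $y^\top U_k$ that are linear in $\bar Y$ thus have $L^4$ norm at most $C|y|$.

For $j$ of a fixed parity, the variables $\bar Y_j\sum_{i\le j-2}\alpha_{ij}\bar Y_i$ are martingale differences. Indeed, $\bar Y_j$ is centered and independent of $X_1,\dots,X_{j-1}$. A second use of (9) bounds the $L^4$ norm of the quadratic terms by $C(\sum\alpha_{ij}^2)^{1/2}\le C\sqrt b\,|y|$. $\Box$

**Proof of Theorem 2:** We use two published bounds, both with absolute constants.

- Bentkus (2005): if $\zeta_k\in\mathbb R^m$ are independent and centered, and their sum has covariance $I_m$, then the law of the sum differs from $\mathcal N(0,I_m)$ on convex sets by at most $Cm^{1/4}\sum_k\mathrm E|\zeta_k|^3$.
- Heyde and Brown (1970): let $W=\sum_kd_k$ be a sum of martingale differences, with variance $s^2$ and sum of conditional variances $\langle W\rangle$. The Kolmogorov distance from $W/s$ to $\mathcal N(0,1)$ is at most $C[s^{-4}\{\sum_k\mathrm Ed_k^4+\operatorname{Var}\langle W\rangle\}]^{1/5}$.

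Note that $N\ge2$ and $N\ge n/(48m)$.

*The statistic $Q^\circ$.* Let $\zeta_k=\operatorname{Cov}(S)^{-1/2}U_k$. Lemma 2 gives $\operatorname{Cov}(S)\succeq(Nb/36)I$ and $\mathrm E|\zeta_k|^4\le Cm^2/N^2$. By Bentkus's bound, $|\sum_k\zeta_k|^2$ is within Kolmogorov distance $Cm^{7/4}N^{-1/2}$ of $\chi^2_m$.

We may assume $m^{7/2}/N\le1/8$, since otherwise the claim is trivial. Put $\epsilon=(m^{3/2}/N)^{1/3}\le1/2$. Chebyshev's inequality for the Frobenius norm gives
$$P\Big(\Big\|\sum_k\zeta_k\zeta_k^\top-I\Big\|>\epsilon\Big)\le\frac{Cm^2}{N\epsilon^2}=CmN^{-1/3}.\tag{10}$$
Outside this event, $(1-\epsilon)Q^\circ\le|\sum_k\zeta_k|^2\le(1+\epsilon)Q^\circ$. The $\chi^2_m$ density $f_m$ satisfies $\sup_xxf_m(x)\le C\sqrt m$, so these factors cost at most $C\epsilon\sqrt m=CmN^{-1/3}$. The total error is at most
$$C(m^{7/2}/N)^{1/3}\le Cm^{3/2}n^{-1/3}.$$

*The statistic $Q^\dagger$.* Put $u_k=U_k/\sqrt b$ and $\Gamma_k=\operatorname{Cov}(u_k)$. By Lemma 2, $I/36\preceq\Gamma_k\preceq CI$. Let $d_k=u_k^\top\sum_{j<k}u_j$ and $W=\sum_kd_k$. Its variance $s^2=\sum_{j<k}\operatorname{tr}(\Gamma_j\Gamma_k)$ is at least a constant times $N^2m$. By Lemma 2 and (9),
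$$\mathrm Ed_k^4\le C\,\mathrm E\Big|\sum_{j<k}u_j\Big|^4\le CN^2m^2 .$$
With $\bar\Gamma_j=\sum_{k>j}\Gamma_k$, we have
$$\langle W\rangle=\sum_ju_j^\top\bar\Gamma_ju_j+2\sum_{i<j}u_i^\top\bar\Gamma_ju_j .$$
The summands are uncorrelated and $\|\bar\Gamma_j\|\le CN$. Hence $\operatorname{Var}\langle W\rangle\le C(N^3m^2+N^4m)$, and the Heyde–Brown bound is at most $C(1/N+1/m)^{1/5}$.

Next, $\hat s^2=\sum_{j<k}(u_j^\top u_k)^2$ has mean $s^2$. Its terms have second moments at most $Cm^2$ and are independent unless they share an index. Thus $\operatorname{Var}(\hat s^2)\le CN^3m^2$, and
$$P(|\hat s^2/s^2-1|>N^{-1/3})\le CN^{-1/3}.$$
Replacing $s$ by $\hat s$ therefore costs at most $CN^{-1/3}$. By the Berry–Esseen theorem, $(\chi^2_m-m)/\sqrt{2m}$ is within $Cm^{-1/2}$ of $\mathcal N(0,1)$. This proves the bound for $Q^\dagger$. Splitting at $m=n^{1/5}$ gives the bound for $Q^{\rm s}$.

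*The statistic $Q^*$.* Let $m\log n=o(n^{1/12})$. Then (10) gives $\|V^{-1}\|=O_P(1/n)$, while $m\lambda=O(m^{12}\log^{12}n)=o(n)$. Doob's inequality and (10) give $\max_k|Z_k|=O_P(\sqrt m)$. Proposition 4(i) now applies. $\Box$

**Proof of Theorem 3:** Rescale the data and $c$ so that $\sigma=1$. Constants may depend on $m$, $p$ and $a$. Write $l=h+1$ and
$$e_i=z_{i+1}-z_i,\qquad v_i=\sum_{j=1}^pa_je_{i-j},\qquad d_i=\psi(\delta_i),\qquad Y_i=\psi(\delta_i+e_i).$$
Then $D_i=\delta_i+e_i+n^{-1/2}v_i$ for $i<n$, and $d_id_{i+l}=0$. Let $U_k^0,S^0,V^0$ be computed with $Y_i$ in place of $\psi(D_i)$. The set $\mathcal I=\bigcup_kI_k$ omits $O(n^{3/4})$ of the indices $1,\dots,n$. For $x\in\mathbb R^n$, define $\Lambda(x)\in\mathbb R^m$ by
$$\Lambda_h(x)=-\sum_{i=1}^ne_ie_{i+l}-\sum_{i=1}^nx_i(e_{i+l}+e_{i-l}).$$
The sums below have a bounded range of dependence. Their variances are therefore at most a constant times the sum of the second moments of their terms. In Steps 1–4 we assume $w_c=O(1)$.

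*Step 1: the covariance of $\Lambda(d)$.* Up to $O(1)$ boundary terms, the quadratic part of $\Lambda(d)$ is $\Delta$ applied to the vector $(\sum_iz_iz_{i+h})_{h\le m+2}$. That vector has covariance $nI$ and is uncorrelated with the linear part.

The vectors $E_i^\pm=(e_{i\pm l})_{2\le l\le m+1}$ each have covariance $M$. For indices at least $m+2$ apart, the $E_i^+$ are independent, and so are the $E_i^-$. Each of the two sums $\sum_id_iE_i^\pm$ thus has covariance $nw_cM$. For $\theta\in\Theta_{2m+4}$, the two sums involve disjoint sets of $z$'s. Consequently,
$$n^{-1}\operatorname{Cov}\Lambda(d)=\Sigma_n+o(1),\qquad \Sigma(0)\preceq\Sigma_n\preceq\Sigma(2w_c),\tag{11}$$
with $\Sigma_n=\Sigma(w_c)$ when $\theta\in\Theta_{2m+4}$.

*Step 2: the null part.* Let $\mathcal B=\{i:|\delta_i|>c/2\}$, which has $O(n/c^2)$ elements. Put $r_i=Y_i-d_i-e_i$. Since $\psi$ is nondecreasing and 1-Lipschitz, $|r_i|\le|e_i|$. For $i\notin\mathcal B$, we also have $r_i=0$ unless $|e_i|>c/2$, so $\mathrm Er_i^2=o(1)$ uniformly over such $i$.

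By Proposition 1, the variable
$$Y_iY_{i+l}-(d_i+e_i)(d_{i+l}+e_{i+l})=r_iY_{i+l}+(d_i+e_i)r_{i+l}\tag{12}$$
has mean zero. The factors of $r_iY_{i+l}$ are independent. Its second moment is $o(1)(1+d_{i+l}^2)$ for $i\notin\mathcal B$. For $i\in\mathcal B$ it is $O(1)$, because then $d_{i+l}=0$. The other product is treated in the same way. The sum of (12) over $\mathcal I$ thus has variance $o(n)$.

Restoring the omitted indices in the linearized sum adds a centered term of variance $O(n^{3/4}c^2)=o(n)$. Hence
$$\mathrm E|S^0-\Lambda(d)|^2=o(n).\tag{13}$$
The $U_k^0$ are independent, centered, and bounded by $B=O(n^{9/20})$. By (11), (13) and Lindeberg's theorem,
$$(n\Sigma_n)^{-1/2}S^0\xrightarrow{D}\mathcal N(0,I_m).$$
Also $\sum_k\mathrm E|U_k^0|^4=O(B^2n)=o(n^2)$, which gives $V^0/n=\Sigma_n+o_P(1)$.

*Step 3: the drift.* Write $\psi(D_i)-Y_i=n^{-1/2}\omega_iv_i$ with $0\le\omega_i\le1$. We may take $\omega_i=1$ if $i\notin\mathcal B$ and $|e_i|+|v_i|\le c/2$. Therefore
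$$\sum_{i<n} c\,\mathrm E|(1-\omega_i)v_i|\le2n\,\mathrm E\big[(|e_1|+|v_1|)^21\{|e_1|+|v_1|>c/2\}\big]+Cc|\mathcal B|=o(n).$$
Let $g_i=\psi(D_i)\psi(D_{i+l})-Y_iY_{i+l}$. The last display, together with $\sum_i\mathrm Er_i^2=o(n)$, implies
$$\sum_{i\in\mathcal I}\mathrm E\big|\sqrt n\,g_i-v_i(d_{i+l}+e_{i+l})-v_{i+l}(d_i+e_i)\big|=o(n).$$
We have $\mathrm Ev_ie_{i+l}=0$ and $\mathrm Ev_{i+l}e_i=-(\Delta a)_h$. Since $\sum_i|d_i|=O(n)$, it follows that
$$\sum_{i\in\mathcal I}\mathrm Eg_i=-\sqrt n(\Delta a)_h+o(\sqrt n),\qquad \sum_{i\in\mathcal I}\mathrm E|g_i|=O(\sqrt n).\tag{14}$$
Moreover, $|g_i|\le cn^{-1/2}(|v_i|+|v_{i+l}|)$. This gives $\operatorname{Var}(\sum_ig_i)=O(c^2)$ and $\sum_k\mathrm E|U_k-U_k^0|^2=O(bc^2)=o(n)$. Using the Cauchy–Schwarz inequality for $V-V^0$, we obtain
$$S=S^0+\sqrt n\,\Delta a+o_P(\sqrt n),\qquad V/n=\Sigma_n+o_P(1).\tag{15}$$

*Step 4: proof of (i).* The $\Sigma_n$ lie in a compact set of positive definite matrices. Applying (15) along convergent subsequences gives $Q^\circ\approx\chi^2_m(\nu_n)$ with $\nu_n=(\Delta a)^\top\Sigma_n^{-1}\Delta a$. The assertions about $\nu_n$ follow from (11).

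Doob's inequality for the $U_k^0$, together with (14), gives $\max_k|\sum_{j\le k}U_j|=O_P(\sqrt n)$. Also $\lambda=O(n^{9/10}\log^{12}n)=o(n)$. Proposition 4(i) yields $Q^*-Q^\circ\xrightarrow{P}0$.

*Step 5: proofs of (ii) and (iii).* In both cases $\max_i\delta_i^2=o(n)$, and so $w=o(n)$. Expand the products in (1), using $\delta_i\delta_{i+l}=0$. The $O(1)$ boundary terms are $o_P(\sqrt n)$. The sum $n^{-1/2}\sum_i(\delta_iv_{i+l}+\delta_{i+l}v_i)$ is centered with variance $O(w)$. Applying the ergodic theorem to the other terms that contain $v$ gives
$$\tilde S=\Lambda(\delta)+\sqrt n\,\Delta a+o_P(\sqrt n).\tag{16}$$

For $h\le m+2$, the part of $T_h$ involving only $\theta$ equals $hnw$, and the cross term has variance $O(nw)=o(n^2)$. Hence $T_h/(2n)=1+hw/2+o_P(1)$. For either fitted line, $\hat\gamma_0\xrightarrow{P}1$ and $\hat\gamma_0\hat w-w\xrightarrow{P}0$. The eigenvalues of $\Sigma(w)$ are of order $1+w$, so
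$$\Sigma(w)^{-1/2}\,\hat\gamma_0^2\Sigma(\hat w)\,\Sigma(w)^{-1/2}\xrightarrow{P}I.\tag{17}$$

Theorem 2 of Liu et al. (2025), written in the basis $\Delta$, states that $\{n\Sigma(w)\}^{-1/2}\tilde S\xrightarrow{D}\mathcal N(0,I_m)$ under the conditions of (ii) with $a=0$. By (16), the same limit holds with $\Lambda(\delta)$ in place of $\tilde S$. Now (16) and (17) prove (ii).

Under the conditions of (iii), $|\delta-d|^2=o(n)$. Therefore $w-w_c\to0$ and $\Lambda(\delta)-\Lambda(d)=o_P(\sqrt n)$. Comparing (13) and (15) with (16) and (17) gives $Q_{\rm SIP}-Q^\circ\xrightarrow{P}0$. Part (i) completes the proof. $\Box$

We now return to Proposition 5, whose proof uses parts of the preceding arguments.

**Proof of Proposition 5:** (i) Use (12) with $e_i=\varepsilon_{i+1}-\varepsilon_i$. The bounds $\sum_i\mathrm Er_i^2=o(n)$ and $\sum_i\mathrm EY_i^2=O(n)$ need only stationarity. By the Cauchy–Schwarz inequality, the sum of (12) is $o_P(n)$. The terms linear in $d$ have variance $O(n)$, because the autocovariances are summable. The ergodic theorem then gives
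$$S/n\xrightarrow{P}\operatorname{Var}(\varepsilon_1)\,\Delta\rho\ne0 .$$
Since $\|V+\lambda I\|\le NB^2+\lambda=o(n^2)$, Proposition 4(ii) applies.

(ii) The pair $(D_i,D_{i+h+1})$ is normal with correlation $\varrho_h=-(\Delta\rho)_h/\{2(1-\rho_1)\}$, and at least one coordinate is centered. Given that a centered coordinate equals $x$, the expected sign of the other is a nondecreasing function of $\varrho_hx$. Pairing $x$ with $-x$ shows that the expected product of the two signs is zero or has the sign of $\varrho_h$. For a clean index it equals $(2/\pi)\arcsin\varrho_h$.

By the count of clean indices in Lemma 2, $|\mathrm ES_h|$ is therefore at least a constant times $n|(\Delta\rho)_h|$. For each $h$, every summand is independent of all but $O(q+1)$ others. Thus $\operatorname{Var}S_h=O(n)$ and $\operatorname{Var}U_{kh}=O(b)$, uniformly in $h$. Also $\mathrm EU_{kh}=0$ for $h>q$. In both cases of the proposition, it follows that $|S|$ is at least a constant times $nr_n$ with probability tending to one, and that $\operatorname{tr}V=O_P(nm)$.

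For fixed $m$ we have $\lambda=o(n)$, and Proposition 4(ii) applies. For the last assertion, use
$$Q^\circ\ge\frac{|S|^2}{\operatorname{tr}V},\qquad \frac{Q^\dagger-m}{\sqrt{2m}}\ge\frac12\Big(\frac{|S|^2}{\operatorname{tr}V}-1\Big),$$
the second inequality being valid when $|S|^2\ge\operatorname{tr}V$. The ratio $|S|^2/\operatorname{tr}V$ is at least of order $n/m$ in probability. This tends to infinity, and it dominates $m$ when $m\le n^{1/5}$. $\Box$

**Proof of Theorem 4:** The idea is that many small mean shifts can imitate autocorrelated noise.

*Step 1: Gaussian alternatives.* Let $P_0=\mathcal N(0,I_n)$. For $g=(g_0,\dots,g_p)$, put $v=g_0^2/2+\sum_{h\ge1}g_h^2$ and
$$\mathcal L_n(g)=\frac1{\sqrt n}\Big\{\frac{g_0}2\sum_{i=1}^n(X_i^2-1)+\sum_{h=1}^pg_h\sum_{i=1}^{n-h}X_iX_{i+h}\Big\}.$$
Under $P_0$, $\mathcal L_n(g)\xrightarrow{D}\mathcal N(0,v)$.

Let $P_n=\mathcal N(0,I+n^{-1/2}\Gamma)$, where $\Gamma$ is a symmetric Toeplitz matrix with entries $g_h+o(1)$ at lags $0\le h\le p$ and zero beyond. The eigenvalues of $\Gamma$ are bounded. Diagonalizing it and expanding the logarithm gives, under $P_0$,
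$$\log\frac{dP_n}{dP_0}=\frac{X^\top\Gamma X-\operatorname{tr}\Gamma}{2\sqrt n}-\frac{\operatorname{tr}\Gamma^2}{4n}+o_P(1)=\mathcal L_n(g)-\frac v2+o_P(1).\tag{18}$$

*Step 2: a mixture of null models.* Take positive numbers $x_L,\dots,x_{p+1}$ with sum $x$, and let
$$g_h=\sum_{\ell=L}^{p+1}x_\ell(\ell-h)_+,\qquad 0\le h\le p.\tag{19}$$
Cut $\{1,\dots,n\}$ into cells of length $q=\lfloor n^{1/4}\rfloor$ and a remainder. In each cell, independently, choose an interval $H$ as follows. Its length is $\ell$ with probability $x_\ell/x$. Its starting position in the cell is uniform on the $q'=q-2L-p$ values $L+1,\dots,q-L-p$. Set $\theta=\pm s$ on $H$, with a fair random sign and $s^2=xq'/\sqrt n$. Set $\theta=0$ elsewhere. Then $\theta\in\Theta_L$ and $s\to0$.

Let $P_n'$ be the law of this random mean plus standard normal noise. With $X_H=\sum_{i\in H}X_i$,
$$\frac{dP_n'}{dP_0}=\prod_j(1+W_j),\qquad 1+W_j=\mathrm E_H\{\cosh(sX_H)e^{-s^2|H|/2}\},$$
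where the expectation is over the interval in cell $j$. Expanding in $s$ gives $W_j=W_j'+W_j''$, where
$$W_j'=\frac1{2\sqrt n}\sum_\ell x_\ell\sum_{H:|H|=\ell}(X_H^2-\ell),$$
and $W_j''$ is centered under $P_0$, with variance $O(s^8)=O(1/n)$.

There are at most $n/q$ independent cells, so $\sum_jW_j''$ and $\sum_j(W_j'')^2$ are $o_P(1)$. The sum $\sum_jW_j'$ differs from $\mathcal L_n(g)$ by centered boundary terms of total variance $O(1/q+q/n)$. Also $\mathrm E(W_j')^4=O(q^2/n^2)$. These facts give $\sum_jW_j^2\xrightarrow{P}v$ and $\max_j|W_j|\xrightarrow{P}0$. Hence $\log(dP_n'/dP_0)$ also equals $\mathcal L_n(g)-v/2+o_P(1)$.

Both likelihood ratios have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Their difference tends to zero in probability, and therefore in $L^1$. Thus the total variation distance between $P_n$ and $P_n'$ tends to zero.

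Now take $a=(g_1,\dots,g_p)$, and let $P_n$ be the law of the noise (5) multiplied by $(1+g_0/\sqrt n)^{1/2}$. Divide the data by this factor under both laws. The alternative $a$ is then within $o(1)$ in total variation of a mixture of the null models in the theorem. Consequently,
$$\Pi_n(a)\to\alpha\quad\text{for every }a\text{ of the form (19)}.\tag{20}$$

*Step 3: the limiting power function.* Every subsequence has a further subsequence along which, under $P_0$,
$$\Big(\varphi_n,\ \Big(n^{-1/2}\sum_iX_iX_{i+h}\Big)_{1\le h\le p}\Big)\xrightarrow{D}(\varphi,Y),\qquad Y\sim\mathcal N(0,I_p).$$
By (18) and uniform integrability, along this subsequence
$$\Pi_n(a)\to\Pi(a):=\mathrm E\{\varphi\,e^{a^\top Y-|a|^2/2}\}\quad\text{for all }a\in\mathbb R^p .$$
This is the power function of the test $\mathrm E(\varphi\mid Y)$ in the model $Y\sim\mathcal N(a,I_p)$. It is real analytic in $a$.

The vectors $((\ell-h)_+)_{1\le h\le p}$, for $L\le\ell\le p+1$, are linearly independent and lie in $\ker\mathcal P_L$. Their number, $p-L+2$, equals the dimension of that kernel. The vectors in (20) therefore form a nonempty open subset of $\ker\mathcal P_L$. By analyticity, $\Pi=\alpha$ on the whole kernel. Since the subsequence was arbitrary, this proves (i).

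For (ii), the limiting test has size $\alpha$ at $\mathcal N(a,I_p)$. The likelihood ratio of the mixture $\mathrm E_u\,\mathcal N(a+u,I_p)$ to this law is an increasing function of $|\mathcal P_LY|$. By the Neyman–Pearson lemma,
$$\mathrm E_u\Pi(a+u)\le P\{\chi^2_m(r^2)>\chi^2_{m,1-\alpha}\}.$$
Dominated convergence completes the proof. $\Box$
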